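# Convergence of smooth regularizations of hybrid optimal control problems without transversality: a topological criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems whose dynamics and cost jump across a locally conical partition, with compact convex extended velocity sets. They are regularized by blending the dynamics, each with its own control, through a locally Lipschitz partition of unity. We only require each weight to tend to zero locally uniformly away from its domain. To every junction at which $N$ domains meet in codimension $k$ we attach a map $S^{k-1}\to S^{N-2}$. If none of these maps is null-homotopic, all regularizations have the same limit, the problem governed by Filippov's inclusion: trajectory sets and optimal values converge when a residual tending slowly enough to zero in $L^1$ is allowed in the dynamics. Nothing is assumed about the way trajectories meet the interfaces. No residual is needed to approximate a trajectory whose contacts are regular crossings or are normally controllable, and adjoint vectors then converge under further smoothness, uniqueness and normality assumptions. For partitions modeled on face-to-face convex cells, the criterion reads $N=k+1$ and is also necessary: if it fails, the regularizations of a single problem have a whole interval of limit values.

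**Key words.** optimal control, hybrid control, regularization, Filippov solutions, junctions, topological degree

**AMS subject classifications.** 49J45, 49K15, 34A36, 55M25

## 1. Introduction and main results

### 1.1. Hybrid optimal control

Let $(X_\alpha)_{\alpha\in\mathcal A}$ be a finite family of disjoint open subsets of $\mathbb R\times\mathbb R^n$, called domains, whose closures cover the space. For $\xi=(t,x)$, set $\sigma(\xi)=\{\alpha\mid \xi\in\overline{X_\alpha}\}$. Denote by $\Delta$ the simplex of probability vectors on $\mathcal A$, and by $\Delta_\sigma$ its face supported on $\sigma\subset\mathcal A$. Each domain carries a dynamics $f_\alpha(t,x,u)\in\mathbb R^n$ and a running cost $f^0_\alpha(t,x,u)$, defined for all $(t,x)$ and all $u$ in a compact set $\Omega\subset\mathbb R^m$.

A *hybrid trajectory* is an absolutely continuous solution on $[0,T]$ of Filippov's convexified system [10]
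$$\dot x(t)=\sum_\alpha\lambda_\alpha(t)f_\alpha(t,x(t),u_\alpha(t)),\qquad u_\alpha(t)\in\Omega,\quad \lambda(t)\in\Delta_{\sigma(t,x(t))},\tag{1.1}$$
with $\lambda$ and $u_\alpha$ measurable. Given a compact set $M_0$ and a closed set $M_1$, the problem (HOCP) is to minimize $\int_0^T\sum_\alpha\lambda_\alpha f^0_\alpha(t,x,u_\alpha)\,dt$ subject to $x(0)\in M_0$ and $x(T)\in M_1$. Its value is denoted by $V$. A *contact time* is a time at which $\sigma(t,x(t))$ has at least two elements.

Haberkorn and Trélat [11] proposed to solve such problems by smoothing the discontinuities, applying a shooting method, and letting the smoothing parameter tend to zero. Their analysis requires the optimal trajectory to cross the interfaces transversally, two domains at a time. This excludes sliding, grazing, accumulations of crossings and points where three domains meet, and it cannot in general be checked before the solution is known. The question left open is which problem the method solves without that assumption.

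Every limit of regularized trajectories satisfies (1.1); this is classical. The difficulty is the converse. If an optimal hybrid trajectory cannot be reproduced inside the transition layer, the regularized problems may converge to something else.

Positive answers are known when the layer or the dynamics has some structure. Barles, Briani and Chasseigne [4] treat two half-spaces with controllable dynamics and weights of the form $\varphi(x_n/\varepsilon)$. Stewart and Anitescu [16] use a one-sided Lipschitz condition. Smoothing across a single surface is also studied in [18], and transversality is relaxed in [7] for a discontinuous cost. The hybrid problem itself is studied in [5, 6, 8]. For uncontrolled equations, regularizations given by a transition function or a convolution are analyzed by blow-up in [9, 15], and it is well known that sliding along the intersection of two surfaces depends on the regularization [2, 12]. One also expects an oscillating layer to leave a trace in the limit, through a cell problem as in [1].

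We show that, under a topological condition on the partition, the structure of the layer leaves no trace at all. The condition is stated in section 1.2 and the results in section 1.3. Section 2 contains the proofs, and section 3 examines the usual partitions.

### 1.2. Regularization procedure and junctions

**Definition 1.1.** A *regularization* is a family of locally Lipschitz maps $b^\varepsilon:\mathbb R\times\mathbb R^n\to\Delta$, $\varepsilon>0$, such that each $b^\varepsilon_\alpha$ tends to $0$ uniformly on compact sets disjoint from $\overline{X_\alpha}$.

No scaling, monotonicity or uniform bound on derivatives is required. The weights may oscillate arbitrarily fast, in time and along the interfaces. The regularized system is
$$\dot x(t)=\sum_\alpha b^\varepsilon_\alpha(t,x(t))f_\alpha(t,x(t),u_\alpha(t))+w(t),\qquad u_\alpha(t)\in\Omega,\quad \|w\|_{L^1}\leqslant\delta,\tag{1.2}$$
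with cost $\int_0^T\sum_\alpha b_\alpha^\varepsilon f^0_\alpha(t,x,u_\alpha)\,dt$ and the end-point constraints of (HOCP). Let $V^{\varepsilon,\delta}$ be its value. For $\delta=0$ this is an ordinary optimal control problem, denoted $(\mathrm{OCP})_\varepsilon$. The residual $w$ can be read as a numerical tolerance, or as a virtual control in the sense of [14]. We write $\mathcal S$ and $\mathcal S^{\varepsilon,\delta}$ for the sets of solutions of (1.1) and (1.2) starting in $M_0$.

We now describe the partition. A complete fan is a finite family of closed convex polyhedral cones that covers $\mathbb R^k$, contains the faces of its members, and in which any two cones meet along a common face. A *conical partition* $(C_\alpha)_{\alpha\in\sigma}$ is obtained by splitting the $k$-dimensional cones of such a fan into nonempty classes and taking the union of each class. The $C_\alpha$ need not be convex.

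**Definition 1.2.** A *chart* at $\bar\xi$ consists of a $C^2$ map $\Phi$ into $\mathbb R^k$, with $\Phi(\bar\xi)=0$ and $\partial_x\Phi$ surjective, and a conical partition $(C_\alpha)_{\alpha\in\sigma(\bar\xi)}$, such that $\overline{X_\alpha}=\Phi^{-1}(C_\alpha)$ near $\bar\xi$. If $N=|\sigma(\bar\xi)|\geqslant2$ and some chart satisfies $\bigcap_\alpha C_\alpha=\{0\}$, then $\bar\xi$ is a *junction* of $N$ domains in codimension $k$.

A smooth interface is the case $k=1$, $N=2$. At a junction, let $E_\sigma$ be the space of vectors supported on $\sigma=\sigma(\bar\xi)$ whose entries sum to zero, and let $P_\sigma$ be the orthogonal projection onto it. The *link map* is
$$\Lambda:\mathbb R^k\to E_\sigma,\qquad \Lambda(y)=-P_\sigma\big(\operatorname{dist}(y,C_\alpha)\big)_{\alpha\in\sigma}.\tag{1.3}$$
One of the distances is always zero, so $\Lambda$ vanishes only at $0$. It thus induces a map $S^{k-1}\to S^{N-2}$.

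**Definition 1.3.** A junction is *essential* if this map is not null-homotopic, that is, if every continuous extension of $\Lambda|_{S^{k-1}}$ to the ball has a zero. The partition is essential if all its junctions are. A junction is *salient* if each $C_\alpha\setminus\{0\}$ lies in an open half-space bounded by a hyperplane through $0$.

By linear interpolation, the homotopy class is unchanged if the distances are replaced by other nonnegative continuous functions with the same zero sets. The tangent cone to $\overline{X_\alpha}$ at $\bar\xi$ is $d\Phi(\bar\xi)^{-1}(C_\alpha)$, so the cones of a junction are determined up to a linear isomorphism. Hence Definition 1.3 does not depend on the chart. An essential junction has $N\leqslant k+1$, since a map from a sphere to a sphere of higher dimension is null-homotopic.

If the domains are modeled on face-to-face convex cells, meaning that each $C_\alpha$ is a single cone of the fan, then all junctions are salient.

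Finally, set $\hat f_\alpha=(1,f_\alpha)$.

**Definition 1.4.** Let $t_c$ be a contact time of a hybrid trajectory, and let $\bar\xi=(t_c,x(t_c))$.

1. It is *normally controllable* if, in some chart at $\bar\xi$, the set $d\Phi(\bar\xi)\hat f_\alpha(\bar\xi,\Omega)$ is a neighborhood of $0$ in $\mathbb R^k$ for every $\alpha\in\sigma(\bar\xi)$.
2. Following [11], it is a *regular crossing* if $0<t_c<T$ and there is a chart with $k=1$, $C_\alpha=\mathbb R_-$, $C_\gamma=\mathbb R_+$ with the following properties. The function $\Phi(t,x(t))$ has the sign of $t-t_c$ near $t_c$, the limits $u^-=u_\alpha(t_c^-)$ and $u^+=u_\gamma(t_c^+)$ exist, and $d\Phi\,\hat f_\alpha(\bar\xi,u^-)>0$, $d\Phi\,\hat f_\gamma(\bar\xi,u^+)>0$.

### 1.3. Main results

The standing assumptions are the following.

- $(A_1)$ Every point has a chart.
- $(A_2)$ The maps $\tilde f_\alpha=(f_\alpha,f^0_\alpha)$ are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u$. The sets $\tilde f_\alpha(t,x,\Omega)$ are convex.

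The *extended trajectory* is $\tilde x=(x,x^0)$, where $x^0(t)$ is the cost accumulated up to time $t$.

**Theorem 1.5.** *Assume $(A_1)$, $(A_2)$, and that the partition is essential. For every regularization there exist $\delta_\varepsilon\to0$ such that, as $\varepsilon,\delta\to0$ with $\delta\geqslant\delta_\varepsilon$:*

- *$\mathcal S^{\varepsilon,\delta}$ converges to $\mathcal S$ for the Hausdorff distance of $C([0,T],\mathbb R^n)$;*
- *if (HOCP) is feasible, then $V^{\varepsilon,\delta}\to V$, and admissible trajectories of cost $V^{\varepsilon,\delta}+o(1)$ accumulate only at solutions of (HOCP).*

**Theorem 1.6.** *Under the same assumptions, consider a hybrid trajectory each of whose contact times is normally controllable or is a regular crossing. For every regularization, its extended trajectory is a uniform limit, as $\varepsilon\to0$, of extended trajectories of (1.2) with $w=0$ and the same initial point.*

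*In particular, if the contact times of all hybrid trajectories are normally controllable, then $\mathcal S^{\varepsilon,0}\to\mathcal S$, and $V^{\varepsilon,0}\to V$ when $M_1=\mathbb R^n$.*

In the converse below, the origin of time is arbitrary.

**Theorem 1.7.** *Assume $(A_1)$, and let $(0,\bar x)$ be a salient junction with $N\geqslant k+2$. There is a problem satisfying $(A_2)$, with $M_0=\{\bar x\}$, $M_1=\mathbb R^n$ and only normally controllable contact times, such that $V\leqslant0$ and the following holds. For every $\theta\in[0,1]$, some regularization satisfies*
$$\theta T-C\delta\leqslant V^{\varepsilon,\delta}\leqslant\theta T$$
*for all $\varepsilon>0$ and all small $\delta\geqslant0$, where $C$ is a constant.*

**Corollary 1.8.** *Assume $(A_1)$ and that all junctions are salient. The conclusion of Theorem 1.5 holds for all regularizations and all problems satisfying $(A_2)$, on all time intervals, if and only if $N=k+1$ at every junction.*

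We turn to adjoint vectors. Let $J$ be a compact interval without contact times, on which $\sigma=\{\alpha\}$. A *lift* of $\tilde x$ on $J$ is a nonzero pair $\tilde p=(p(\cdot),p^0)$, with $p$ absolutely continuous and $p^0\leqslant0$ constant, such that almost everywhere
$$(\dot{\tilde x},-\dot p)\in\operatorname{co}\Big\{\big(\tilde f_\alpha,\partial_x\langle\tilde p,\tilde f_\alpha\rangle\big)(t,x,u)\ \Big|\ u\text{ maximizes }\langle\tilde p,\tilde f_\alpha(t,x,\cdot)\rangle\Big\}.\tag{1.4}$$
These are the Pontryagin equations with a relaxed control. The lift is *abnormal* if $p^0=0$. Set $H_\alpha(t,x,p)=\max_{u}(\langle p,f_\alpha\rangle-f^0_\alpha)$. We add three assumptions.

- $(A_3)$ The derivatives $\partial_x\tilde f_\alpha$ are continuous, $b^\varepsilon$ is $C^1$, and $\partial_xb^\varepsilon\to0$ locally uniformly on the open set where $\sigma$ is a singleton.
- $(A_4)$ (HOCP) has a unique optimal trajectory $x$. With optimal controls, it satisfies the hypothesis of Theorem 1.6.
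- $(A_5)$ Either $M_1=\mathbb R^n$, or some interval $[T-\tau,T]$ contains no contact time and carries no abnormal lift.

**Theorem 1.9.** *Assume $(A_1)$–$(A_5)$ and that the partition is essential. For small $\varepsilon$, $(\mathrm{OCP})_\varepsilon$ has solutions. They converge uniformly to $x$, and $V^{\varepsilon,0}\to V$. Let $(p^\varepsilon,p^{0\varepsilon})$ be any Pontryagin multipliers of such solutions. In each case below, $p^{0\varepsilon}\neq0$ for small $\varepsilon$, and we normalize $p^{0\varepsilon}=-1$.*

*(a) If $J$ contains no contact time and $(p,-1)$ is the only lift on $J$ up to a positive factor, then $p^\varepsilon\to p$ uniformly on $J$.*

*(b) Let $\mathcal T\subset[0,T]$ have positive measure; it may consist of contact times. Let $p$ be measurable on $\mathcal T$ and satisfy there*
$$\langle p(t),\dot x(t)\rangle-\dot x^0(t)=\max_{\alpha\in\sigma(t,x(t))}H_\alpha(t,x(t),p(t)).\tag{1.5}$$
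*If each of these functions $H_\alpha(t,x(t),\cdot)$ is strictly convex near $p(t)$, then $p^\varepsilon\to p$ in measure on $\mathcal T$.*

*Remark 1.10.* Theorem 1.5 covers repelling sliding, sliding in any codimension, and contact sets of Cantor type, without any controllability. In this generality the residual cannot be omitted. For $\dot x=\operatorname{sign}x$ and $M_0=\{0\}$, the set $\mathcal S$ contains $0$, $t$ and $-t$, whereas $\mathcal S^{\varepsilon,0}$ is a single curve.

*Remark 1.11.* In [11, (1.6)] all domains share one control. This gives the same system as (1.2) when $\tilde f_\alpha=g_\alpha(t,x)+\gamma_\alpha(t,x)h(t,x,u)$, with scalars $\gamma_\alpha\geqslant0$ and $h(t,x,\Omega)$ convex. In general separate controls are needed. Take $f_1=u$ on $x<0$ and $f_2=-u$ on $x>0$, with $|u|\leqslant1$. With a shared control and time-independent weights, the velocity vanishes at some point of the layer, and even a regular crossing is lost.

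*Remark 1.12.* When $M_1=\mathbb R^n$, the value function of $(\mathrm{OCP})_\varepsilon$ is the viscosity solution of $-\partial_tv+\sum_\alpha b^\varepsilon_\alpha H_\alpha(t,x,-\partial_xv)=0$, $v(T,\cdot)=0$. For an essential partition with normal controllability, Theorem 1.6 shows that its pointwise limit is the hybrid value function, whatever the weights. This extends, in finite horizon, the half-space result of [4].

*Remark 1.13.* We give no rate for $\delta_\varepsilon$, and we do not claim that the criterion is necessary at nonsalient junctions. The strict convexity in Theorem 1.9(b) requires full actuation, as for $f_\alpha=g_\alpha+u$ with a quadratic cost and unsaturated controls. Part (a) does not.

## 2. Proof of the main results

Since the weights are arbitrary, the layer has no equilibria or slow manifolds to follow. We treat it as an unknown continuous and causal device, and reduce the problem to constant velocities along a junction. Two cases then arise. If the hybrid system transverse to the junction has a nontrivial closed orbit, small copies of it reproduce the sliding motion while meeting fewer domains at a time, and an induction applies. If it has none, a homotopy argument produces an almost closed orbit inside the layer.

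The second case adapts Krasnosel'skii's nonrecurrence principle for periodic solutions [13], and the role of the link map recalls the Knaster–Kuratowski–Mazurkiewicz lemma. For other topological methods for Filippov systems, see [17].

### 2.1. Preliminaries

Adding $x^0$ to the state changes neither the charts nor Definition 1.4. Statements about trajectories therefore apply to extended trajectories as well.

**Lemma 2.1.** *The set $\mathcal S$ is compact. If $\varepsilon_j,\delta_j\to0$, any sequence $x_j\in\mathcal S^{\varepsilon_j,\delta_j}$ has a subsequence converging uniformly to an element of $\mathcal S$. If the controls do not depend on $j$, the limit satisfies (1.1) with these controls.*

*Proof.* The functions $x_j-\int_0^\cdot w_j$ are uniformly Lipschitz, so we may assume $x_j\to x$ uniformly. Set $\beta_{j,\alpha}(t)=b_\alpha^{\varepsilon_j}(t,x_j(t))$. Along a subsequence, $\beta_{j,\alpha}\hat f_\alpha(t,x(t),u_{j,\alpha}(t))$ has a weak star limit. By Mazur's lemma, this limit takes its values in the closed convex cone generated by $\hat f_\alpha(t,x(t),\Omega)$. By measurable selection it equals $\lambda_\alpha\hat f_\alpha(t,x,u_\alpha)$; no selection is needed if the controls are fixed. If $\alpha\notin\sigma(t,x(t))$, then $\beta_{j,\alpha}(t)\to0$. Hence (1.1) holds. The same argument shows that $\mathcal S$ is compact. ∎

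At a salient junction, choose $\ell_\alpha\in\mathbb R^k$ with $\langle\ell_\alpha,y\rangle\geqslant|y|$ on $C_\alpha$, and write $\ell\mu=\sum\mu_\alpha\ell_\alpha$. Every $y\neq0$ has a positive product with some $\ell_\alpha$, so $0$ is interior to their convex hull. Thus $N\geqslant k+1$, and
$$Q=\{\lambda\in\Delta_\sigma\mid \ell\lambda=0\}$$
contains a vector $\bar\lambda$ with positive entries. Let $b^0$ be a smooth partition of unity on $\mathbb R^k$ with $b_\alpha^0$ supported within distance $1$ of $C_\alpha$. With $R_0=2+2\max|\ell_\alpha|$, we have
$$\langle\ell b^0(y),y\rangle\geqslant|y|/2\qquad\text{for }|y|\geqslant R_0.\tag{2.1}$$

**Lemma 2.2.** *A salient junction is essential if and only if $N=k+1$.*

*Proof.* Only sufficiency remains to be shown. If $N=k+1$, then $\ell$ is an isomorphism from $E_\sigma$ onto $\mathbb R^k$. By (2.1), $b^0-\bar\lambda$ has degree $\pm1$ on large balls. On their boundaries,
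$$\langle b^0(y)-\bar\lambda,\Lambda(y)\rangle\geqslant\sum_\alpha\bar\lambda_\alpha\operatorname{dist}(y,C_\alpha)-1>0,$$
so $\Lambda$ has the same degree. ∎

### 2.2. Tracking in the conical model

Fix the conical partition of a chart of an essential partition. In this subsection its index set is denoted by $\mathcal A$, and $\sigma(y)=\{\alpha\mid y\in C_\alpha\}$. This set is constant on the relative interior $\operatorname{ri}\Gamma$ of each cone $\Gamma$ of the fan. All junctions of the conical partition are essential, because after a dilation they lift through $\Phi$ to junctions of the original one.

For $a=(a_\alpha)\in(\mathbb R^k)^{\mathcal A}$, write $a\mu=\sum\mu_\alpha a_\alpha$ and $|a|=\max|a_\alpha|$. We use the $\ell^1$ norm on $\mathbb R^{\mathcal A}$. Set
$$g(y,\beta)=\sum_\alpha\beta_\alpha\operatorname{dist}(y,C_\alpha).$$
For $\beta\in\Delta$, it vanishes exactly when $\beta\in\Delta_{\sigma(y)}$.

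A *path* on $I=[t_0,t_1]$ is a triple $(a,\lambda,y)$, with $a,\lambda$ bounded and measurable and $y$ Lipschitz, such that $\dot y=a\lambda$ and $\lambda\in\Delta_{\sigma(y)}$ almost everywhere. Its *multiplicity* is the essential supremum of $|\sigma(y(t))|$.

An *$\eta$-switch* on $I$ issued from $y_0$ is a continuous map $B:L^1(I,(\mathbb R^k)^{\mathcal A})\to L^1(I,\Delta)$ with two properties.

- It is causal: inputs that agree on $[t_0,t]$ have outputs that agree on $[t_0,t]$.
- For every input $a'$, the output $\beta=B(a')$ and the state $y'(t)=y_0+\int_{t_0}^ta'\beta$ satisfy $g(y',\beta)\leqslant\eta(1+|y'|)$ almost everywhere.

A switch restricts to $[t_0,t]$. Once the input on $[t_0,t]$ is fixed, it also induces an $\eta$-switch on $[t,t_1]$ issued from $y'(t)$.

The *defect* $\mathcal D_I(a;y_0,y_1;\mu)$ is the infimum of the numbers $\theta>0$ with the following property. There exists $\eta>0$ such that every $\eta$-switch issued from $y_0$ admits an input $a'$ for which
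$$y'(t_1)=y_1,\qquad \int_I|a'-a|+\Big|\int_I\beta-\mu\Big|\leqslant\theta.$$
Concatenation of inputs and the triangle inequality give
$$\mathcal D_{[t_0,t_2]}(a;y_0,y_2;\mu+\mu')\leqslant\mathcal D_{[t_0,t_1]}(a;y_0,y_1;\mu)+\mathcal D_{[t_1,t_2]}(a;y_1,y_2;\mu'),\tag{2.2}$$
$$\mathcal D_I(a;y_0,y_1;\mu)\leqslant\mathcal D_I(\hat a;y_0,y_1;\hat\mu)+\|a-\hat a\|_{L^1(I)}+|\mu-\hat\mu|.\tag{2.3}$$
The *direct input*, all of whose components equal $(y_1-y_0)/|I|$, steers $y_0$ to $y_1$ whatever the switch does. Hence
$$\mathcal D_I(a;y_0,y_1;\mu)\leqslant|y_1-y_0|+\|a\|_{L^1(I)}+|I|+|\mu|.\tag{2.4}$$
For constant $a$ the defect depends on $I$ only through its length $h$, and we write $\mathcal D_h$. Using (2.4) on two short end intervals, we obtain for $0<h'<h$
$$\begin{aligned}\mathcal D_h(a;y_0,y_1;\mu)\leqslant{}&\mathcal D_{h'}(a;y_0',y_1';\mu')+|y_0-y_0'|+|y_1-y_1'|\\&+|\mu-\mu'|+(1+|a|)(h-h').\end{aligned}\tag{2.5}$$
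The defect of a path on $J=[s,t]$ is $\mathcal D(J)=\mathcal D_J(a;y(s),y(t);\int_J\lambda)$.

**Proposition 2.3.** *Every path has zero defect.*

*Proof.* We argue by induction on the multiplicity. Let $N\geqslant1$, and assume the result for multiplicities less than $N$; for $N=1$ this is vacuous.

*Step 1: reduction to straight paths.* Call a path *straight* if $a$ and $\lambda$ are constant and $y$ stays in one set $\operatorname{ri}\Gamma$. Suppose that straight paths of multiplicity at most $N$ have zero defect, and consider any path of multiplicity $N$.

Almost every $t$ is a Lebesgue point of $a$ and $\lambda$ at which $\dot y=a\lambda$, $\lambda\in\Delta_{\sigma(y)}$ and $|\sigma(y)|\leqslant N$. Moreover, for almost every $t$, the vector $\dot y(t)$ belongs to the span of the cone $\Gamma$ such that $y(t)\in\operatorname{ri}\Gamma$. Indeed, the component of $y$ orthogonal to $\Gamma$ has zero derivative almost everywhere on its zero set.

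Freezing $a$ and $\lambda$ at such a time gives a straight path on $[t,t+h-h^2]$ for small $h$. Its end point is $y(t+h)+o(h)$. Apply (2.3) on this interval and (2.4) on the remaining one. Then (2.2) yields $\mathcal D([t,t+h])=o(h)$.

Given $\theta>0$, Vitali's covering theorem provides finitely many disjoint intervals $J$ with $\mathcal D(J)\leqslant\theta|J|$ that cover $I$ up to measure $\theta$. On the complementary intervals, (2.4) gives $\mathcal D(J)\leqslant(2+2\|a\|_\infty)|J|$. By (2.2), $\mathcal D(I)=O(\theta)$, and so $\mathcal D(I)=0$.

*Step 2: normalization.* Consider a straight path $y(t)=y_0+tv$ on $[0,h]$, with $v=a\bar\lambda$, contained in $\operatorname{ri}\Gamma$. Let $\sigma=\sigma(y_0)$, with $|\sigma|=N$.

Choose a cone $\Gamma'$ of the fan that is maximal among those satisfying $\Gamma\subset\Gamma'\subset\bigcap_{\alpha\in\sigma}C_\alpha$. Translating the path by a small vector of $\operatorname{ri}\Gamma'$ puts it in $\operatorname{ri}\Gamma'$ and does not change $\sigma$. By (2.5), we may assume $\Gamma=\Gamma'$.

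Let $\pi$ be the orthogonal projection onto $Z=\Gamma^\perp$. The cones containing $\Gamma$ project onto a complete fan of $Z$. This gives a conical partition $(K_\alpha)_{\alpha\in\sigma}$ of $Z$ and an open set $U\supset\operatorname{ri}\Gamma$ such that
$$\sigma(y)=\{\alpha\in\sigma\mid\pi y\in K_\alpha\}\qquad\text{for }y\in U.$$
Maximality of $\Gamma$ means that $\bigcap K_\alpha=\{0\}$. If $N=1$, then $Z=\{0\}$. Otherwise $(K_\alpha)$ is an essential junction. In both cases $N-1\leqslant\dim Z$, so there is an injective linear map $L:E_\sigma\to Z$.

Take $\lambda'\in\operatorname{ri}\Delta_\sigma$ close to $\bar\lambda$. For $\alpha\in\sigma$, replace $a_\alpha$ by
$$a_\alpha+a(\bar\lambda-\lambda')+\theta L(\mathbf e_\alpha-\lambda'),$$
where $\mathbf e_\alpha$ is the vertex of $\Delta$ indexed by $\alpha$. With the weights $\lambda'$, the velocity is still $v$. On $E_\sigma$, the map $\pi a$ becomes $\pi a+\theta L$, which is injective for all but finitely many $\theta$. By (2.3), we may therefore assume
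$$\bar\lambda\in\operatorname{ri}\Delta_\sigma,\qquad \pi a\bar\lambda=0,\qquad \pi a\text{ is injective on }E_\sigma.\tag{2.6}$$
After subdividing the path, we may also assume $\bar B(y_0,R)\subset U$ for some $R>|a|h$.

Consider the *transverse system*
$$\dot z=\pi a\lambda,\qquad\lambda\in\Delta_\sigma,\qquad\lambda_\alpha=0\ \text{ if }z\notin K_\alpha.\tag{2.7}$$
Call a solution on $[0,\tau]$, $\tau>0$, *closed* if $z(\tau)=z(0)$. By (2.6), this is equivalent to $\int_0^\tau\lambda=\tau\bar\lambda$.

*Step 3: the case where some closed solution is not identically zero.* Extend this solution periodically. If it vanishes somewhere, restrict it to the closure of a component of $\{z\neq0\}$ and extend periodically again. We obtain a periodic solution $(z,\lambda)$, of period $\tau$ say, with $z\neq0$ almost everywhere.

Fix $h'<h$ and set $s_j=h'/(j\tau)$. On $[0,h']$, define
$$\lambda_j(t)=\lambda(t/s_j),\qquad y_j(t)=y_0+s_jz(0)+\int_0^ta\lambda_j.$$
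For large $j$, the curve $y_j$ stays in $U$, and $\pi y_j(t)=s_jz(t/s_j)$. Since the $K_\alpha$ are cones with trivial intersection, $(a,\lambda_j,y_j)$ is a path of multiplicity less than $N$. By induction it has zero defect. Moreover $\int_0^{h'}\lambda_j=h'\bar\lambda$, and its end points tend to $y_0$ and $y_0+h'v$. We conclude from (2.5), letting $j\to\infty$ and then $h'\to h$.

*Step 4: the case where all closed solutions are identically zero.* Fix $0<r<R-|a|h$ and $0<\tau<h/2$, and set $h'=h-2\tau$. Let $B$ be an $\eta$-switch on $[0,h]$ issued from $y_0$. For $\zeta\in Z$ with $|\zeta|\leqslant r$, use the direct input from $y_0$ to $y_0+\zeta$ on $[0,\tau]$, and then the constant input $a$. Denote by $y^\zeta(t)$ and $\beta^\zeta(t)$ the state and output at time $\tau+t$, for $0\leqslant t\leqslant h'$. The state stays in $\bar B(y_0,R)$. The map
$$\Psi(t,\zeta)=P_\sigma\int_0^t(\beta^\zeta(s)-\bar\lambda)\,ds\in E_\sigma$$
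is continuous, because $B$ is.

We use the following compactness property. Take any $\eta_j$-switches with $\eta_j\to0$, and any $\zeta_j\to\zeta$. Along a subsequence, the states converge uniformly to some $y_\infty$ and the outputs converge weakly to some $\lambda$. Then $\int g(y_\infty,\lambda)=0$. Hence $(\pi y_\infty,\lambda)$ solves (2.7) with initial point $\zeta$, and $\Psi_j(t,\zeta_j)\to\int_0^t(\lambda-\bar\lambda)$ uniformly in $t$.

Suppose $N\geqslant2$, and let $\Lambda$ be the link map of $(K_\alpha)$. Set
$$m_r=\min_{|\zeta|=r}\sum_{\alpha\in\sigma}\bar\lambda_\alpha\operatorname{dist}(\zeta,K_\alpha)>0,$$
and choose $t_*\in(0,h']$ with $|a|t_*<m_r$. Along any solution of (2.7) starting at $\zeta$ with $|\zeta|=r$, we have for almost every $s\leqslant t_*$
$$\langle\lambda(s)-\bar\lambda,\Lambda(\zeta)\rangle=\sum_{\alpha\in\sigma}(\bar\lambda_\alpha-\lambda_\alpha(s))\operatorname{dist}(\zeta,K_\alpha)\geqslant m_r-|z(s)-\zeta|>0.$$
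Furthermore, $\int_0^t(\lambda-\bar\lambda)\neq0$ for every $t>0$, since such a solution cannot be closed. By the compactness property, for $\eta$ small enough every $\eta$-switch satisfies
$$\langle\Psi(t_*,\zeta),\Lambda(\zeta)\rangle>0,\qquad\Psi(t,\zeta)\neq0\qquad(|\zeta|=r,\ t_*\leqslant t\leqslant h').$$
On the sphere $|\zeta|=r$, the map $\Psi(h',\cdot)$ is therefore homotopic in $E_\sigma\setminus\{0\}$ to $\Psi(t_*,\cdot)$, and hence to $\Lambda$. Since the junction is essential, $\Psi(h',\zeta)=0$ for some $\zeta$ in the ball. If $N=1$, this holds trivially with $\zeta=0$.

For such a zero, the compactness property shows that $|\int_0^{h'}\beta^\zeta-h'\bar\lambda|\leqslant r$ when $\eta$ is small, uniformly with respect to the switch. Hence $|y^\zeta(h')-y_0-h'v|\leqslant(1+|a|)r$. On $[h-\tau,h]$, use the direct input to $y_0+hv$. By causality this does not affect the earlier output. The defect is thus at most $C(r+\tau)$, with $C$ depending only on $|a|$. As $r$ and $\tau$ are arbitrarily small, it is zero. ∎

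**Corollary 2.4.** *Let $(a,\lambda,y)$ be a path on $I$. Let $B_j$ be $\eta_j$-switches, with $\eta_j\to0$, issued from points tending to $y(t_0)$. There are inputs $a_j\to a$ in $L^1$ such that $B_j(a_j)\to\lambda$ for the weak star topology of $L^\infty$.*

*Proof.* Divide $I$ into $q$ equal intervals. On the first, use the direct input that ends on $y$. On each of the others, apply Proposition 2.3 with accuracy $q^{-2}$. For large $j$ this gives
$$\|a_j-a\|_{L^1}+\sup_t\Big|\int_{t_0}^t(B_j(a_j)-\lambda)\Big|\leqslant C/q,$$
with $C$ independent of $q$. Let $q$ tend to infinity slowly with $j$. ∎

### 2.3. Proof of Theorems 1.5 and 1.6

Fix a hybrid trajectory $x$, with weights $\lambda$ and controls $u_\alpha$, and a sequence $\varepsilon_j\to0$. Write $\xi(t)=(t,x(t))$. We say that $J=[t_0,t_1]$ is *tracked* if, from any initial points tending to $x(t_0)$, there are solutions of (1.2) on $J$, with $\varepsilon=\varepsilon_j$, that converge uniformly to $x$ and whose residuals tend to $0$ in $L^1$. It is *exactly tracked* if the residuals can be taken to be zero. Both properties are preserved under concatenation of intervals.

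**Proposition 2.5.** *Every $\bar t\in[0,T]$ has a neighborhood whose compact subintervals are tracked. They are exactly tracked if $\bar t$ is not a contact time, is a regular crossing, or is normally controllable.*

*Proof.* If $\bar t$ is not a contact time, keep the controls and apply Gronwall's lemma.

At a regular crossing, redefine $u_\alpha=u^-$ after $\bar t$ and $u_\gamma=u^+$ before $\bar t$. This does not change $x$. Use these controls in (1.2) with $w=0$. By Lemma 2.1, any limit solves (1.1) with the same controls and starts at $x(t_0)$. Near $\bar t$, the function $\Phi$ increases strictly along such a solution. The solution thus follows $f_\alpha$ until $\Phi$ vanishes and $f_\gamma$ afterwards, so it equals $x$.

It remains to prove tracking at an arbitrary contact time, and exact tracking at a normally controllable one. Take a chart at $\xi(\bar t)$ and set $\bar\sigma=\sigma(\xi(\bar t))$. Complete $y=\Phi(\xi)$ to $C^2$ coordinates $\chi=(y,q)$ that map a compact neighborhood $W$ of $\xi(\bar t)$ onto a product of two closed balls centered at $0$. We take $W$ small, and disjoint from the closures of the other domains. Let $\xi(J)$ lie in the interior of $W$.

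*The auxiliary equation.* On $W$, the function $\bar b_j=\sum_{\alpha\in\bar\sigma}b_\alpha^{\varepsilon_j}$ tends uniformly to $1$. For $\alpha\in\bar\sigma$ and $\xi'\in W$, set $\beta^j_\alpha=b_\alpha^{\varepsilon_j}/\bar b_j$ and
$$F^j_\alpha(s,\xi',u)=\bar b_j(\xi')\hat f_\alpha(\xi',u)+\sum_{\gamma\notin\bar\sigma}b_\gamma^{\varepsilon_j}(\xi')\hat f_\gamma(\xi',u_\gamma(s)).$$
Then $F_\alpha^j\to\hat f_\alpha$ uniformly, and the sets $F^j_\alpha(s,\xi',\Omega)$ are convex. For any choice of controls, $\sum_{\alpha\in\bar\sigma}\beta_\alpha^jF^j_\alpha$ is a space-time velocity of (1.2) with $w=0$.

Given $a'\in(\mathbb R^k)^{\bar\sigma}$, set
$$e_\alpha=a'_\alpha-d\Phi(\xi')F^j_\alpha(s,\xi',u_\alpha(s)),\qquad|e|=\max_\alpha|e_\alpha|.$$
We define corrections $Y_\alpha$ with $d\Phi\,Y_\alpha=e_\alpha$ and $|Y_\alpha|\leqslant C|e|$ in one of two ways.

(i) In general, take $Y_\alpha=(0,(\partial_x\Phi)^\dagger e_\alpha)$, where $\dagger$ denotes the Moore–Penrose right inverse.

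(ii) Under normal controllability, there are controls $u_\alpha^0,\dots,u_\alpha^k$ and $\kappa_0>0$ such that the vectors $d\Phi\,F_\alpha^j(s,\xi',u_\alpha^i)$ are the vertices of a simplex containing $\bar B(0,1/\kappa_0)$. This holds for all $s$ and all $\xi'\in W$, provided $W$ is small and $j$ is large. Set $\kappa=\kappa_0|e|$, and take
$$Y_\alpha=\sum_{i=0}^kc_{\alpha i}F^j_\alpha(s,\xi',u_\alpha^i),$$
where the coefficients are determined by the linear equations $\sum_ic_{\alpha i}=\kappa$ and $d\Phi\,Y_\alpha=e_\alpha$. These coefficients are nonnegative. Note that $\kappa$ does not depend on $\alpha$.

For an integrable input $a'(\cdot)$, consider
$$\frac{d\xi'}{ds}=\sum_{\alpha\in\bar\sigma}\beta_\alpha^j(\xi')\big(F^j_\alpha(s,\xi',u_\alpha(s))+Y_\alpha\big),\tag{2.8}$$
starting at $s=t_0$ from the prescribed point, with time component $t_0$. In the coordinates $\chi$, the first component of (2.8) is exactly $dy/ds=a'\beta^j$.

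Extend $\beta^j$ and the coordinate expression of (2.8) to all $(y,q)$, by composing them with the radial retractions onto the two balls. The equation $dy/ds=a'\beta^j$ remains valid. The right-hand side is bounded by $C(1+|a'|)$. It is Lipschitz in $a'$, and Lipschitz in $\chi$ with constant $C_j(1+|a'|)$. Solutions thus exist on $J$, are unique, and depend continuously on $a'\in L^1$.

Definition 1.1 gives $\sup_Wg(\Phi,\beta^j)\to0$, and $g$ is positively homogeneous in $y$. The map sending $a'$ to the values of $\beta^j$ along the solution is therefore an $\eta_j$-switch, with $\eta_j\to0$.

*Convergence.* The reference trajectory defines a path, with $y=\Phi(\xi)$ and $a_\alpha(s)=d\Phi(\xi(s))\hat f_\alpha(\xi(s),u_\alpha(s))$. Take the inputs $a_j$ of Corollary 2.4, with solutions $\chi_j$ and outputs $\beta_j$. Let $\chi$ denote the reference trajectory in coordinates, and let $G_\alpha(s)$ be the coordinate expression of $\hat f_\alpha(\xi(s),u_\alpha(s))$. Then
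$$|e|\leqslant|a_j-a|+C|\chi_j-\chi|+o(1),$$
$$\Big|\dot\chi_j-\dot\chi-\sum_\alpha(\beta_{j,\alpha}-\lambda_\alpha)G_\alpha\Big|\leqslant C\big(|a_j-a|+|\chi_j-\chi|\big)+o(1).$$
Here $C$ is independent of $j$, because only the Lipschitz constants of $f_\alpha$ and the uniform convergence of $F^j_\alpha$ are used. By weak convergence, the primitives of the last sum tend to zero uniformly. Gronwall's lemma gives $\chi_j\to\chi$ uniformly, and then $e\to0$ in $L^1$. In particular the solutions remain in $W$ for large $j$.

In case (i), the time component of (2.8) is $s$. We have obtained a solution of (1.2) with a residual bounded by $C|e|$, so $J$ is tracked.

In case (ii), convexity gives $F_\alpha^j(s,\xi',u_\alpha(s))+Y_\alpha\in(1+\kappa)F^j_\alpha(s,\xi',\Omega)$, with the same factor for all $\alpha$. The time component $t_j(s)$ satisfies $dt_j/ds=1+\kappa$. Thus $t_j(s)\geqslant s$, and $t_j(s)\to s$ uniformly. Reparametrizing by $t_j$ and selecting measurable controls gives a solution of (1.2) with $w=0$. It is defined on an interval containing $J$ and converges to $x$ there. ∎

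*Proof of Theorem 1.5.* By Proposition 2.5 and compactness, $[0,T]$ is tracked for every $x\in\mathcal S$ and every sequence $\varepsilon_j\to0$. Let $\omega_\varepsilon(x)$ be the infimum of $\|x'-x\|_\infty+\|w\|_{L^1}$ over all solutions $x'$ of (1.2) starting in $M_0$, with arbitrary residual $w$. These functions are $1$-Lipschitz and tend to $0$ pointwise on the compact set $\mathcal S$, hence uniformly. With $\delta_\varepsilon=\varepsilon+\max_{\mathcal S}\omega_\varepsilon$, one half of the Hausdorff convergence follows. Lemma 2.1 gives the other half.

Applied to extended trajectories, Lemma 2.1 shows that (HOCP) has a solution $x$ and that $\liminf V^{\varepsilon,\delta}\geqslant V$. Approximate the extended trajectory of $x$ as above. On $[T-\varepsilon,T]$, add to the approximation $x^\varepsilon$ the affine function going from $0$ to $x(T)-x^\varepsilon(T)$. The target is then reached, and since the $\tilde f_\alpha$ are bounded, the residual and the cost change by $o(1)$. After enlarging $\delta_\varepsilon$, we get $\limsup V^{\varepsilon,\delta}\leqslant V$. The last assertion follows from Lemma 2.1. ∎

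*Proof of Theorem 1.6.* By Proposition 2.5, applied to the extended system, $[0,T]$ is exactly tracked. The consequences follow as above, with no correction of the end point. ∎

### 2.4. Proof of Theorem 1.7 and Corollary 1.8

We use $\ell$, $Q$, $b^0$ and $R_0$ from section 2.1. Since $Q$ contains a positive vector, $\dim Q\geqslant N-k-1\geqslant1$. Choose $c\in\mathbb R^\sigma$ such that $\langle c,\cdot\rangle$ maps $Q$ onto $[0,1]$. Take
$$\Omega=\{(u,s)\in\mathbb R^k\times\mathbb R\mid|u|\leqslant s\leqslant R_0\},$$
and for $\alpha\in\sigma$ set
$$f_\alpha=\psi\,(\partial_x\Phi)^\dagger(u-\ell_\alpha-\partial_t\Phi),\qquad f_\alpha^0=c_\alpha+Ms,\qquad M=4\|c\|_\infty.\tag{2.9}$$
Here $\psi$ is a smooth cutoff with values in $[0,1]$, supported in the chart and equal to $1$ near $(0,\bar x)$. For the other indices, set $\tilde f_\alpha=0$. Assumption $(A_2)$ holds.

For small $T$ and $\delta$, all trajectories stay in the interior of $\{\psi=1\}$. There $d\Phi\,\hat f_\alpha=u-\ell_\alpha$, so all contact times are normally controllable. Zero controls and any constant $\lambda\in Q$ give a hybrid trajectory with $\Phi\equiv0$. Hence $V\leqslant0$.

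Given $\theta$, choose $\lambda^*\in Q$ with $\langle c,\lambda^*\rangle=\theta$. Let $\varphi:\mathbb R^k\to[0,1]$ be smooth, compactly supported and equal to $1$ on $\bar B(0,R_0)$. Set
$$b=\varphi\lambda^*+(1-\varphi)b^0,\qquad b^\varepsilon=\psi\,b(\Phi/\varepsilon)+(1-\psi)\check b^\varepsilon,$$
where $\check b^\varepsilon$ is any regularization. Then $b^\varepsilon$ is a regularization. Zero controls give $\Phi\equiv0$ and the cost $\theta T$.

For any other trajectory, put $y=\Phi(t,x)$ and $\bar s=\sum b_\alpha^\varepsilon s_\alpha$. From $\ell\lambda^*=0$ and (2.1), we get almost everywhere
$$\frac d{dt}|y|\leqslant-\frac12\big(1-\varphi(y/\varepsilon)\big)+\bar s+C|w|.$$
As $y(0)=0$, this gives $\int_0^T(1-\varphi)\leqslant2\int_0^T\bar s+2C\delta$. The cost is therefore at least
$$\theta T-2\|c\|_\infty\int_0^T(1-\varphi)+M\int_0^T\bar s\ \geqslant\ \theta T-MC\delta.$$
This proves Theorem 1.7. Corollary 1.8 follows from it, from Lemma 2.2 and from Theorem 1.5. ∎

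### 2.5. Proof of Theorem 1.9

*Trajectories.* We first show that $\limsup V^{\varepsilon,0}\leqslant V$. If $M_1=\mathbb R^n$, this follows from Theorem 1.6. Otherwise let $J=[T-\tau,T]$ be given by $(A_5)$, with domain $\alpha$ and optimal control $u$. Let $\mathcal R(T,t)$ be the resolvent of the linearized equation. As $v(\cdot)$ ranges over all controls, the vectors
$$\int_J\mathcal R(T,t)\big(f_\alpha(t,x,v)-f_\alpha(t,x,u)\big)\,dt$$
form a convex set containing $0$. A supporting hyperplane at $0$ would give an abnormal lift. Hence there are controls $v_0,\dots,v_n$ whose vectors $z_0,\dots,z_n$ span a simplex with $0$ in its interior.

For $\nu_i\geqslant0$ with $\sum\nu_i=\theta$ small, use on $J$, for every $\gamma$, the velocity
$$(1-\theta)\tilde f_\gamma(\cdot,u)+\sum_i\nu_i\tilde f_\gamma(\cdot,v_i).$$
It is admissible by $(A_2)$. The hybrid end point is $x(T)+\sum\nu_iz_i+o(\theta)$. As a map on the simplex $\{\sum\nu_i=\theta\}$, it has nonzero degree at $x(T)$ for small $\theta$.

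Start the regularized system on $J$ from the approximation of $x(T-\tau)$ given by Theorem 1.6. Its end-point map is continuous and converges uniformly to the previous one. It therefore takes the value $x(T)$ for small $\varepsilon$, at a total cost $V+O(\theta)+o(1)$. This proves the bound.

Thus $(\mathrm{OCP})_\varepsilon$ is feasible, and it has a solution because its extended velocity sets are compact and convex. The optimal extended trajectory of (HOCP) is unique: two optimal running costs along $x$ agree almost everywhere, since their minimum is also achievable. By Lemma 2.1, $V^{\varepsilon,0}\to V$ and $\tilde x^\varepsilon\to\tilde x$ uniformly. The derivatives are bounded, so they converge for the weak star topology.

*Proof of (a).* Normalize $\tilde p^\varepsilon=(p^\varepsilon,p^{0\varepsilon})$ to have norm $1$ at the left end of $J$. Along $x^\varepsilon|_J$, we have $b_\alpha^\varepsilon\to1$ and $\partial_xb^\varepsilon\to0$ uniformly. Since $b^\varepsilon_\alpha>0$, the control $u^\varepsilon_\alpha$ maximizes $\langle\tilde p^\varepsilon,\tilde f_\alpha\rangle$. Hence $(\tilde x^\varepsilon,\tilde p^\varepsilon)$ satisfies (1.4) up to an error $o(1)(1+|\tilde p^\varepsilon|)$.

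By Gronwall's lemma, the $\tilde p^\varepsilon$ are uniformly bounded and uniformly Lipschitz. The right-hand side of (1.4) is upper semicontinuous with compact convex values. By the convergence theorem for such inclusions [3, Chapter 1], every uniform limit is a lift, and so is a positive multiple of $(p,-1)$. This proves (a).

*Proof of (b).* By exhaustion we may assume that $p$ is bounded on $\mathcal T$. Write $\tilde p=(p,-1)$, and let $\bar H(t)$ be the common value in (1.5). The function
$$r^\varepsilon(t)=\sum_{\alpha\in\sigma(t,x(t))}b^\varepsilon_\alpha(t,x^\varepsilon(t))\Big(\bar H(t)-\langle\tilde p(t),\tilde f_\alpha(t,x(t),u_\alpha^\varepsilon(t))\rangle\Big)$$
is a sum of nonnegative terms. The omitted weights tend to zero pointwise, so
$$\int_{\mathcal T}r^\varepsilon=\int_{\mathcal T}\langle\tilde p,\dot{\tilde x}-\dot{\tilde x}^\varepsilon\rangle+o(1)\longrightarrow0.$$
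From any sequence $\varepsilon\to0$, extract a subsequence along which $r^\varepsilon\to0$ almost everywhere. Fix such a time $t$ at which the maximization conditions hold. Let $(q,q^0)$ be a limit point of $\tilde p^\varepsilon(t)/|\tilde p^\varepsilon(t)|$. After a further extraction, some fixed $\alpha$ has weight at least $1/|\mathcal A|$, and $u^\varepsilon_\alpha(t)\to u$.

Then $\alpha\in\sigma(t,x(t))$, and $u$ maximizes the product of $\tilde f_\alpha$ with both $\tilde p$ and $(q,q^0)$. It therefore does so with $\tilde p+s(q,q^0)$ for all $s\geqslant0$. Thus $H_\alpha$ is affine along the points
$$p+\frac{s}{1-sq^0}(q+q^0p),\qquad s\geqslant0.$$
Strict convexity forces $q=-q^0p$. It follows that $\tilde p^\varepsilon/|\tilde p^\varepsilon|\to\tilde p/|\tilde p|$ in measure on $\mathcal T$, which proves (b). ∎

## 3. Application to usual partitions

### 3.1. Essential partitions

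*Two domains.* Every partition into two domains that satisfies $(A_1)$ is essential, even if the interface has corners or self-intersections. At a junction, $S^{k-1}$ is the union of two disjoint nonempty closed sets. This forces $k=1$, and Lemma 2.2 applies.

An example is the light–shadow partition of [11], for a satellite of constant mass, with the dynamics cut off outside a compact region away from the Earth. By Theorem 1.5 and Remark 1.11, every regularization of the shadow recovers all trajectories with a vanishing residual, including those with grazing eclipses. Theorem 1.6 covers only the regular crossings here, because the thrust is tangent to the interface.

*Maxima of functions.* Let $X_\alpha$ be the set where $\phi_\alpha>\phi_\gamma$ for all $\gamma\neq\alpha$, with $C^2$ functions $\phi_\alpha$. Assume that at each point the $x$-gradients of the maximal functions are affinely independent. This holds, for instance, for Voronoi diagrams in general position. Then $\Phi=P_\sigma(\phi_\alpha)_{\alpha\in\sigma}$ is a chart with values in $E_\sigma$, and $C_\alpha=\{y\mid y_\alpha=\max_\gamma y_\gamma\}$. These junctions are salient with $N=k+1$, so the partition is essential.

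*Nested tests.* Let the domains be the leaves of a binary tree in which each node tests the sign of its own $C^2$ function. Assume that the $x$-gradients of the functions vanishing at a point are independent. The local model is a tree whose $k$ nodes test the coordinates $y_i$, with $k+1$ leaves. It need not be salient, as a T-shaped junction shows.

In (1.3), replace the distance to $C_\alpha$ by the sum of the $|y_i|$ over the violated tests on the branch leading to $\alpha$. For $\mu\in E_\sigma$, let $m_i(\mu)$ be its mean over the leaves on the positive side of node $i$, minus its mean over those on the negative side. Then $m_i(\Lambda(y))-y_i$ depends only on the coordinates tested strictly below $i$. Hence $m\circ\Lambda$ is a triangular homeomorphism of $\mathbb R^k$. Since $\dim E_\sigma=k$, the linear map $m$ is an isomorphism, and $\Lambda$ is a homeomorphism. The partition is essential.

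### 3.2. Convolution at a junction with too many domains

The regularizations of Theorem 1.7 were built for the purpose, but the failure also occurs for standard ones. Let $\ell_\alpha$ be the vertices of a polytope in $\mathbb R^k$ that contains $0$ in its interior and is not a simplex. Let $h(y)=\max_\alpha\langle\ell_\alpha,y\rangle$ and $C_\alpha=\{y\mid\langle\ell_\alpha,y\rangle=h(y)\}$. The four quadrants of the plane are an example.

**Proposition 3.1.** *Let $\rho$ be any smooth compactly supported probability density, and set $b_\alpha=\rho*\mathbf 1_{C_\alpha}$ and $b^\varepsilon(x)=b(x/\varepsilon)$. There is a normally controllable problem for which $\liminf_{\varepsilon,\delta\to0}V^{\varepsilon,\delta}>V$.*

*Proof.* The function $U=\rho*h$ is smooth, nonnegative, convex and coercive, and $\nabla U=\ell b$.

We claim that $b$ takes a single value $\lambda^*$ on the set of minimizers of $U$. If $y_0$ and $y_1$ are minimizers, then $U$ is affine between them. So, for $\rho$-almost every $z$, the function $h$ is affine on $[y_0-z,y_1-z]$ and differentiable at both ends. A subgradient at the midpoint is a subgradient at both ends, so the two ends lie in the same $C_\alpha$. This proves the claim, and $\lambda^*\in Q$.

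Since $\dim Q\geqslant1$, there are $\lambda'\in Q$ and $c$ with $\langle c,\lambda'\rangle=0$ and $\langle c,\lambda^*\rangle=1$. By convexity and coercivity, $|\nabla U|$ is bounded below by a positive constant outside any neighborhood of the minimizers. Hence, for some $K$,
$$\langle c,b\rangle\geqslant\tfrac12-K|\nabla U|^2\quad\text{on }\mathbb R^k.$$
Take $\Omega$ as in section 2.4, $f_\alpha=u-\ell_\alpha$ and $f_\alpha^0=c_\alpha+KR_0s$, with $x(0)=0$ and a free end point. The weights $\lambda'$ show that $V\leqslant0$. Along regularized trajectories,
$$\frac d{dt}\,\varepsilon U(x/\varepsilon)\leqslant-|\nabla U(x/\varepsilon)|^2+R_0(\bar s+|w|).$$
Integrating, we obtain $V^{\varepsilon,\delta}\geqslant T/2-K\varepsilon U(0)-KR_0\delta$. ∎

## References

[1] Y. Achdou, S. Oudet, and N. Tchou, *Effective transmission conditions for Hamilton–Jacobi equations defined on two domains separated by an oscillatory interface*, J. Math. Pures Appl., 106 (2016), pp. 1091–1121.

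[2] J. C. Alexander and T. I. Seidman, *Sliding modes in intersecting switching surfaces, I: Blending*, Houston J. Math., 24 (1998), pp. 545–569.

[3] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

[4] G. Barles, A. Briani, and E. Chasseigne, *A Bellman approach for two-domains optimal control problems in $\mathbb R^N$*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 710–739.

[5] G. Barles, A. Briani, and E. Trélat, *Value function for regional control problems via dynamic programming and Pontryagin maximum principle*, Math. Control Relat. Fields, 8 (2018), pp. 509–533.

[6] G. Barles and E. Chasseigne, *On Modern Approaches of Hamilton–Jacobi Equations and Control Problems with Discontinuities*, Birkhäuser, Cham, 2024.

[7] T. Bayen, K. Boumaza, and A. Rapaport, *Necessary optimality condition for the minimal time crisis relaxing transverse condition via regularization*, ESAIM Control Optim. Calc. Var., 27 (2021), article 105.

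[8] A. Bressan and Y. Hong, *Optimal control problems on stratified domains*, Netw. Heterog. Media, 2 (2007), pp. 313–331.

[9] C. A. Buzzi, D. Panazzolo, and P. R. da Silva, *Piecewise smooth dynamical systems regularized by convolution*, arXiv:2601.00697, 2026.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[11] T. Haberkorn and E. Trélat, *Convergence results for smooth regularizations of hybrid nonlinear optimal control problems*, SIAM J. Control Optim., 49 (2011), pp. 1498–1522.

[12] M. R. Jeffrey, *Hidden Dynamics*, Springer, Cham, 2018.

[13] M. A. Krasnosel'skii, *The Operator of Translation along the Trajectories of Differential Equations*, AMS, Providence, RI, 1968.

[14] Y. Mao, M. Szmuk, and B. Açıkmeşe, *Successive convexification of non-convex optimal control problems and its convergence properties*, in Proc. 55th IEEE Conference on Decision and Control, 2016.

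[15] D. Panazzolo and P. R. da Silva, *Regularization of discontinuous foliations: Blowing up and sliding conditions via Fenichel theory*, J. Differential Equations, 263 (2017), pp. 8362–8390.

[16] D. E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math., 114 (2010), pp. 653–695.

[17] C. Thieme, *Isolating neighborhoods and their stability for differential inclusions and Filippov systems*, Topol. Methods Nonlinear Anal., 59 (2022).

[18] T. Westenbroek, X. Xiong, A. D. Ames, and S. S. Sastry, *Optimal control of piecewise-smooth control systems via singular perturbations*, technical report, arXiv:1903.11781, 2019.
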